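\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{\LARGE The Factor-Two Theorem for Predictive Self-Entropy:\\ A Short Proof by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential coder accumulates a code length, and its forecasts accumulate a total entropy. Sch\"urmann showed that, for a Dirichlet predictor and a memoryless source, these two sums are jointly asymptotically normal, and that the second has asymptotically twice the variance and mean-square error of the first. We give a short proof by reading the sample backwards. On every string, the difference of the two sums is within $O(\log^2 n)$ of a reverse-time martingale that is exactly orthogonal to the final symbol counts. The counts and the martingale each contribute the source varentropy, so the factor two follows from the Pythagorean identity. The proof needs no Stirling formula, no expansion of entropy around the source distribution, no concentration inequality, and no weighted sums. It allows zero probabilities and gives the mean-square limits uniformly over all sources on the alphabet. Applied to each context separately, it also yields the Markov extension.
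\end{abstract}

\section{Introduction}
Universal lossless compression can be carried out by forecasting one symbol at a time \cite{KrichevskyTrofimov1981,Dawid1984,MerhavFeder1998}. If $q_t$ is the forecast of $X_t$, then the ideal code length and the cumulative predictive self-entropy are
\begin{equation}\label{eq:LS}
L_n=-\sum_{t=1}^n\log q_t(X_t),\qquad S_n=\sum_{t=1}^n H(q_t).
\end{equation}
Sch\"urmann \cite{Schuermann2026} found their joint fluctuations for Dirichlet predictors. For a memoryless source with varentropy $V(p)$, the estimators $L_n/n$ and $S_n/n$ of the entropy have leading mean-square errors $V(p)/n$ and $2V(p)/n$.

The proof in \cite{Schuermann2026} linearizes both sums around the source distribution $p$. It applies Stirling's formula and Taylor's theorem away from the boundary of the simplex, discards the remaining events by exponential concentration, and bounds the remainders by fourth moments of the counts. The linear part of $S_n$ is a sum with harmonic weights. A Riemann-sum argument then produces the constant $\int_0^1\log^2x\,\dd x=2$, and Lindeberg's theorem and uniform integrability finish the proof.

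We avoid the linearization by studying the difference $L_n-S_n$. Given the counts of the first $t$ symbols and all later symbols, $X_t$ is distributed according to the empirical distribution $\widehat p_t$. In reverse time, $\widehat p_t$ is therefore an exactly correct forecast, and its log-loss minus its entropy is a martingale difference. The Dirichlet forecast is close to $\widehat p_t$ on every string, so passing from one to the other takes no probability estimate. The only limit laws imported in the memoryless case are the law of large numbers and the central limit theorem (CLT) for i.i.d.\ variables.

\subsection{Relation to prior work}
For sources with strictly positive probabilities, both theorems below are due to Sch\"urmann \cite{Schuermann2026}, whose proofs are the only earlier ones known to us. The behavior of code lengths alone is classical; see Clarke and Barron \cite{ClarkeBarron1990} and Kontoyiannis \cite{Kontoyiannis1997}. A doubled variance for sums of running means appears in the work of Rempa{\l}a and Weso{\l}owski \cite{RempalaWesolowski2002} on products of partial sums. Kosi\'nski \cite{Kosinski2009} obtains functional limits for sums of a differentiable function of a scalar running mean. These two papers also proceed by linearization, and their conclusions concern convergence in distribution.

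Our tools are standard. Describing a string by its counts and its arrangement is enumerative coding \cite{Cover1973}, and the polynomial bound on the number of count vectors belongs to the method of types \cite{CoverThomas2006}. Empirical distributions have long been known to form a reverse martingale; Manole and Ramdas \cite{ManoleRamdas2023} use this for sequential estimation of entropy and divergences. Central limit theory for reverse martingales goes back to Loynes \cite{Loynes1969}, and our characteristic-function step is the usual argument for martingales \cite{Billingsley1961CLT,HallHeyde1980}, written out in full. For Markov sources we use the independent successor sequences found in Billingsley \cite{Billingsley1961Markov} and a random-index argument in the manner of Anscombe \cite{Anscombe1952}. What we add is the identification of $L_n-S_n$, up to a small deterministic bound, with a reverse-time martingale, and the proofs that follow from it.

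\section{Model and Definitions}\label{sec:model}
The symbols $X_1,X_2,\ldots$ are i.i.d.\ with law $p$ on $\Acal=\{1,\ldots,m\}$. Some coordinates of $p$ may vanish. For a probability vector $u$, define its entropy and varentropy, in nats, by
\begin{align*}
H(u)&=-\sum_a u_a\log u_a,\\
V(u)&=\sum_a u_a\log^2u_a-H(u)^2,
\end{align*}
where terms with $u_a=0$ are zero. These are the mean and variance of $-\log u_X$ for $X\sim u$. Both are continuous, hence bounded, on the closed simplex.

Let $N_a(t)$ count the occurrences of $a$ in $X_1,\ldots,X_t$. Write $N(t)$ for the count vector and $\widehat p_t=N(t)/t$. Given pseudo-counts $\alpha_a>0$ with sum $\alpha_0$, the Dirichlet predictor is
\begin{equation}\label{eq:predictor}
q_t(a)=\frac{N_a(t-1)+\alpha_a}{t-1+\alpha_0},
\end{equation}
and $L_n,S_n$ denote the sums \eqref{eq:LS} for this predictor.

We put $\ell_n=\log(n+1)$ and $\norm{Y}_k=(\E|Y|^k)^{1/k}$. Outside Section~\ref{sec:markov}, $O(\cdot)$ denotes a deterministic bound whose constant depends only on $m$ and $\alpha$.

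\section{Main Results}\label{sec:main}
The following is \cite[Theorem~1]{Schuermann2026}, without the assumption that $p$ has full support.

\begin{theorem}[Joint CLT and factor two]\label{thm:main}
For every source distribution $p$ and all positive pseudo-counts,
\begin{equation}\label{eq:clt}
\sqrt n\begin{pmatrix}L_n/n-H(p)\\ S_n/n-H(p)\end{pmatrix}
\Rightarrow
\Normal\left(0,V(p)\begin{pmatrix}1&1\\1&2\end{pmatrix}\right),
\end{equation}
and
\begin{align}
n\E\bigl[(L_n/n-H(p))^2\bigr]&\longrightarrow V(p),\label{eq:mse-L}\\
n\E\bigl[(S_n/n-H(p))^2\bigr]&\longrightarrow 2V(p).\label{eq:mse-S}
\end{align}
If $V(p)>0$, the mean-square error of $S_n/n$ divided by that of $L_n/n$ tends to two.
\end{theorem}

Our error bounds do not deteriorate at the boundary of the simplex, which has the following consequence.

\begin{corollary}[Uniformity in the source]\label{cor:uniform}
For fixed $m$ and $\alpha$, the limits \eqref{eq:mse-L} and \eqref{eq:mse-S} are uniform in $p$.
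\end{corollary}

\begin{remark}[Bias terms]
A separate result, \cite[Proposition~1]{Schuermann2026}, computes the bias of $L_n$ and $S_n$ at order $\log n$. Theorem~\ref{thm:main} does not depend on it. Our approximation is too coarse to detect that order, and we do not reprove it.
\end{remark}

\section{Reverse-Time Representations}\label{sec:reverse}
The proof consists of a decomposition and a limit law for its two leading terms. Define
\begin{align}
T_n&=\sum_{t=1}^n\bigl(-\log p_{X_t}-H(p)\bigr),\label{eq:T}\\
U_n&=\sum_{t=1}^n\eta_t,\qquad
\eta_t=-\log\widehat p_t(X_t)-H(\widehat p_t).\label{eq:U}
\end{align}
The logarithm in \eqref{eq:U} is finite because $\widehat p_t(X_t)\ge1/t$. Let $f_n$ be the probability mass function of $N(n)$, and let
\[
R_n=-\log f_n(N(n))\ge0
\]
be the information content of the counts.

\begin{lemma}[Pathwise decomposition]\label{lem:path}
For all $n\ge0$, on every string of positive probability,
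\begin{align}
L_n-nH(p)&=T_n-R_n+O(\ell_n),\label{eq:rep-L}\\
L_n-S_n&=U_n+O(\ell_n^2).\label{eq:rep-S}
\end{align}
Moreover, $\E e^{R_n}\le(n+1)^m$ and $\norm{R_n}_2\le m\ell_n+1$.
\end{lemma}

\begin{proof}
Let $\widehat L_n$ and $\widehat S_n$ be the sums \eqref{eq:LS} with $\widehat p_t$ in place of $q_t$, so that $U_n=\widehat L_n-\widehat S_n$. If $X_t$ is the $k$th occurrence of $a$, then $\widehat p_t(X_t)=k/t$. Multiplying over $t$ gives
\begin{equation}\label{eq:enumerative}
e^{\widehat L_n}=\frac{n!}{\prod_aN_a(n)!}.
\end{equation}
The multinomial formula thus reads $f_n(N(n))=e^{\widehat L_n}\prod_{t\le n}p_{X_t}$, that is,
\[
\widehat L_n-nH(p)=T_n-R_n.
\]

To obtain \eqref{eq:rep-L} and \eqref{eq:rep-S} we remove the hats. With $a$ and $k\le t$ as above,
\[
\log\frac{q_t(X_t)}{\widehat p_t(X_t)}
=\log\frac{k-1+\alpha_a}{k}-\log\frac{t-1+\alpha_0}{t},
\]
which is $O(1/k)$. Each pair $(a,k)$ occurs at most once, so $L_n-\widehat L_n=O(\ell_n)$. Next, for every $a\in\Acal$,
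\[
q_t(a)-\widehat p_t(a)
=\frac{\alpha_a-\ind\{X_t=a\}+(1-\alpha_0)\widehat p_t(a)}{t-1+\alpha_0},
\]
which is $O(1/t)$. On $(0,1]$, the derivative of $x\log x$ is bounded in absolute value by the decreasing function $1-\log x$. Hence $x\log x$ varies by at most
\[
\int_0^\delta(1-\log x)\,\dd x=\delta(2-\log\delta)
\]
on any subinterval of $[0,1]$ of length at most $\delta\le1$. It follows that $H(q_t)-H(\widehat p_t)=O(\ell_t/t)$, and so $S_n-\widehat S_n=O(\ell_n^2)$.

Finally, $\E e^{R_n}=\E[1/f_n(N(n))]$ is the number of possible count vectors, which is at most $(n+1)^m$. Since $x\le e^{x/2}$ for all real $x$, any random variable $R\ge0$ with $\E e^R\le e^b$ satisfies
\begin{equation}\label{eq:exp-moment}
\norm{R}_2\le b+\bigl\lVert e^{(R-b)/2}\bigr\rVert_2\le b+1.
\end{equation}
Take $R=R_n$ and $b=m\ell_n$.
\end{proof}

\begin{lemma}[Orthogonality and joint limit]\label{lem:joint}
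Let $\psi:\Acal\to\mathbb R$ have mean zero and variance $s^2$ under $p$, and put $\Psi_n=\sum_{t\le n}\psi(X_t)$. The vector $n^{-1/2}(\Psi_n,U_n)$ is centered, its covariance matrix tends to $\Sigma=\diag(s^2,V(p))$, and its law converges to $\Normal(0,\Sigma)$.
\end{lemma}

\begin{proof}
Let $\Gcal_t=\sigma(N(t),X_{t+1},X_{t+2},\ldots)$. Given $\Gcal_t$, all strings $X_1^t$ with counts $N(t)$ are equally likely, so $X_t$ has conditional law $\widehat p_t$. By the definitions of $H$ and $V$,
\begin{equation}\label{eq:conditional}
\begin{gathered}
\E[\eta_t\mid\Gcal_t]=0,\qquad
\E[\eta_t^2\mid\Gcal_t]=V(\widehat p_t),\\
\E[\eta_t^4\mid\Gcal_t]=O(1),
\end{gathered}
\end{equation}
where the last bound holds because $H$ is bounded and $x\log^4x$ is bounded on $(0,1]$. The law of large numbers and bounded convergence give
\begin{equation}\label{eq:delta}
\delta_t:=\E|V(\widehat p_t)-V(p)|\longrightarrow0.
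\end{equation}

For $t\le n$, the variables $\eta_{t+1},\ldots,\eta_n$ are $\Gcal_t$-measurable, and so is $\Psi_n=\sum_aN_a(n)\psi(a)$. By \eqref{eq:conditional}, the centered variables $\Psi_n,\eta_n,\ldots,\eta_1$ are therefore pairwise orthogonal. Thus $\E\Psi_n^2=ns^2$, $\E[\Psi_nU_n]=0$, and
\begin{equation}\label{eq:variance}
\E U_n^2=\sum_{t=1}^n\E V(\widehat p_t)=nV(p)+o(n).
\end{equation}

For the limit law, fix real $u,v$ and put $\kappa=e^{-v^2V(p)/(2n)}$ and
\[
Z_t=\exp\Bigl\{\frac{\ii}{\sqrt n}\bigl(u\Psi_n+v(U_n-U_t)\bigr)\Bigr\},
\qquad0\le t\le n.
\]
Then $Z_t$ is $\Gcal_t$-measurable, $|Z_t|=1$, and $Z_{t-1}=Z_te^{\ii v\eta_t/\sqrt n}$. From \eqref{eq:conditional} and $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3$ we get
\begin{align*}
|\E Z_{t-1}-\kappa\E Z_t|
&\le\E\bigl|\E[e^{\ii v\eta_t/\sqrt n}\mid\Gcal_t]-\kappa\bigr|\\
&\le\frac{v^2\delta_t}{2n}+\frac{C}{n^{3/2}},
\end{align*}
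with $C$ depending only on $v$ and $m$. Multiply by $\kappa^{t-1}\le1$ and sum over $t$. The differences telescope, and \eqref{eq:delta} yields $\E Z_0-\kappa^n\E Z_n\to0$. Here $\kappa^n=e^{-v^2V(p)/2}$, and $\E Z_n\to e^{-u^2s^2/2}$ by the i.i.d.\ CLT. Since $\E Z_0$ is the characteristic function of $n^{-1/2}(\Psi_n,U_n)$ at $(u,v)$, the claim follows.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:path}, the vector on the left of \eqref{eq:clt} equals
\[
n^{-1/2}(T_n,\;T_n-U_n)
\]
up to an error of $L^2$ norm $O(\ell_n^2/\sqrt n)$. This error affects neither the limit law nor the limiting second moments. Apply Lemma~\ref{lem:joint} with $\psi(a)=-\log p_a-H(p)$ on the support of $p$, so that $\Psi_n=T_n$ and $s^2=V(p)$. The map $(x,y)\mapsto(x,x-y)$ carries the covariance $\diag(V(p),V(p))$ to the one in \eqref{eq:clt}. This proves \eqref{eq:clt}--\eqref{eq:mse-S}, and division gives the ratio.
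\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
The $L^2$ error bound just used does not depend on $p$. Also, $V$ is bounded, $\E T_n^2=nV(p)$, and
\[
\bigl|\E(T_n-U_n)^2-2nV(p)\bigr|\le\sum_{t=1}^n\delta_t.
\]
Finally, $\sup_p\delta_t\to0$, because $V$ is uniformly continuous and $\E\sum_a(\widehat p_t(a)-p_a)^2\le1/t$.
\end{proof}

\section{Finite-Order Markov Sources}\label{sec:markov}
A context-wise coder runs one memoryless coder for each context. The same two lemmas therefore apply, once the random numbers of visits are replaced by deterministic ones.

Fix $r\ge1$. For $t>r$, let $W_t=X_{t-r}^{t-1}$, and suppose that $X_t$ has law $P_{W_t}$ given the past. We assume that $(W_t)$ is an irreducible chain on a set $\Wcal\subseteq\Acal^r$, with any initial law, and write $\pi$ for its stationary law. This covers the setting of \cite{Schuermann2026}, where the source is stationary and every $P_w(a)$ is positive. Constants may now depend on the source.

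Each context $w$ has its own positive pseudo-counts $\alpha_w$. The forecast $q_t$ is \eqref{eq:predictor}, formed from $\alpha_{W_t}$ and the symbols that followed the earlier visits to $W_t$. Let $L_{n,r}$ and $S_{n,r}$ be the sums \eqref{eq:LS} over $r<t\le n$. Put
\[
h=\sum_w\pi(w)H(P_w),\qquad \nu=\sum_w\pi(w)V(P_w).
\]
In what follows, $a$ ranges over the support of $P_w$, and $wa$ is the context reached from $w$ by emitting $a$. The chain is finite and irreducible, and $H(P_w)-h$ has $\pi$-mean zero. Hence the Poisson equation
\[
g(w)-\sum_aP_w(a)g(wa)=H(P_w)-h
\]
has a solution, unique up to an additive constant. The equation says that
\begin{equation}\label{eq:psi-w}
\psi_w(a)=-\log P_w(a)-h+g(wa)-g(w)
\end{equation}
has mean zero under $P_w$. Let $s_w^2$ be its variance and put $\sigma^2=\sum_w\pi(w)s_w^2$. In the notation of \cite{Schuermann2026}, $\psi_{W_t}(X_t)$ is $M_t+\varepsilon_t$, so $\sigma^2$ and $\nu$ are the constants of \cite[Theorem~2]{Schuermann2026}.

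\begin{theorem}[Markov extension]\label{thm:markov}
For such a source,
\begin{equation}\label{eq:markov-clt}
\sqrt n\begin{pmatrix}L_{n,r}/n-h\\ S_{n,r}/n-h\end{pmatrix}
\Rightarrow
\Normal\left(0,\begin{pmatrix}\sigma^2&\sigma^2\\ \sigma^2&\sigma^2+\nu\end{pmatrix}\right).
\end{equation}
The second moments of the two coordinates tend to $\sigma^2$ and $\sigma^2+\nu$. If $\sigma^2>0$, the ratio of the mean-square errors tends to $1+\nu/\sigma^2$.
\end{theorem}

We use the ergodic theorem for finite chains and the inequalities of Doob and Burkholder \cite[Ch.~2]{HallHeyde1980}. The latter give, for martingale differences $d_1,\ldots,d_N$ and an absolute constant $C$,
\begin{equation}\label{eq:maximal}
\Bigl\lVert\max_{k\le N}|d_1+\cdots+d_k|\Bigr\rVert_4
\le C\sqrt N\max_{j\le N}\norm{d_j}_4.
\end{equation}

\begin{lemma}[Random sample size]\label{lem:index}
Let $(Y_k)$ be either $(\Psi_k)$ or $(U_k)$ from Lemma~\ref{lem:joint}. Let $K_n\in\{0,\ldots,n\}$ be any random indices with $K_n/n\to c\in(0,1]$ in probability. Then $\lVert Y_{K_n}-Y_{\lfloor cn\rfloor}\rVert_2=o(\sqrt n)$.
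\end{lemma}

\begin{proof}
The increments of $Y$ over a finite interval, read backwards, are martingale differences with uniformly bounded fourth moments. For $\Psi$ this follows from independence, and for $U$ from \eqref{eq:conditional}. By \eqref{eq:maximal}, the oscillation of $Y$ over an interval of length $N$ has $L^4$ norm at most $C'\sqrt N$.

Fix $\epsilon>0$ and let $k=\lfloor cn\rfloor$. When $|K_n-k|\le\epsilon n$, bound $|Y_{K_n}-Y_k|$ by the oscillation over the indices within $\epsilon n$ of $k$. Otherwise bound it by the oscillation over $\{0,\ldots,n\}$. The Cauchy--Schwarz inequality gives
\[
\frac{\norm{Y_{K_n}-Y_k}_2}{\sqrt n}
\le C'\sqrt{2\epsilon}+C'\,\Pp\{|K_n-k|>\epsilon n\}^{1/4}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
For each $w$, take an i.i.d.\ sequence $X_1^w,X_2^w,\ldots$ with law $P_w$, independent of the other sequences and of the initial context. Emitting $X_j^w$ at the $j$th visit to $w$ generates the source. A superscript $w$ marks the quantities of Section~\ref{sec:reverse} for this sequence, with pseudo-counts $\alpha_w$ and $\psi=\psi_w$.

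Let $K_w$ count the visits to $w$ at times $r<t\le n$. Then $L_{n,r}=\sum_wL^w_{K_w}$ and $S_{n,r}=\sum_wS^w_{K_w}$. The bounds \eqref{eq:rep-L} and \eqref{eq:rep-S} are pathwise, so they hold at the random indices $K_w$. The $g$ terms in \eqref{eq:psi-w} telescope along the chain, and we obtain
\begin{align*}
L_{n,r}-nh&=\sum_w\Psi^w_{K_w}-\sum_wR^w_{K_w}+O(\ell_n),\\
L_{n,r}-S_{n,r}&=\sum_wU^w_{K_w}+O(\ell_n^2).
\end{align*}
Since
\[
\E\exp(R^w_{K_w})\le\sum_{k=0}^n\E\exp(R^w_k)\le(n+1)^{m+1},
\]
inequality \eqref{eq:exp-moment} gives $\lVert R^w_{K_w}\rVert_2=O(\ell_n)$. By the ergodic theorem, $K_w/n\to\pi(w)>0$ almost surely. Lemma~\ref{lem:index} lets us replace $K_w$ by $k_w=\lfloor\pi(w)n\rfloor$ in the other two sums. Up to an error that vanishes in $L^2$, the vector $n^{-1/2}(L_{n,r}-nh,\,L_{n,r}-S_{n,r})$ is thus
\[
\sum_wn^{-1/2}\bigl(\Psi^w_{k_w},U^w_{k_w}\bigr).
\]
The summands are independent and centered. By Lemma~\ref{lem:joint}, the one indexed by $w$ converges, in law and in covariance, to a normal vector with covariance $\pi(w)\diag(s_w^2,V(P_w))$. These matrices add up to $\diag(\sigma^2,\nu)$. The map $(x,y)\mapsto(x,x-y)$ now gives all the assertions.
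\end{proof}

\section{Interpretation}\label{sec:interpretation}
A memoryless sample can be drawn in two stages: first its counts, then a uniformly random arrangement. By \eqref{eq:enumerative}, $\widehat L_n$ is the entropy of the second stage. Revealing the arrangement from its last symbol to its first and applying the chain rule gives
\[
\E[\widehat S_n\mid N(n)]=\widehat L_n,
\]
which is also immediate from \eqref{eq:conditional}. The comparison in the proof of Lemma~\ref{lem:path} turns this into
\[
\E[S_n\mid N(n)]=L_n+O(\ell_n^2).
\]
Up to this error, the code length is the Rao--Blackwell improvement of the self-entropy.

The excess variance of $S_n$ is therefore the variance due to the order of the symbols. It is exactly separated from the variance due to the counts in the identity
\[
\E(T_n-U_n)^2=nV(p)+\sum_{t=1}^n\E V(\widehat p_t).
\]
Each term on the right is a sum of varentropies, and the two agree to leading order because $\widehat p_t\to p$. For a Markov source the first contribution becomes $\sigma^2$ per symbol. The second comes from rearranging the successors of each context and equals $\nu$ per symbol.

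\section{Conclusion and Outlook}\label{sec:conclusion}
The factor-two theorem follows from a pathwise comparison with the empirical distribution and from the exchangeability of the sample. The Markov extension needs only one further estimate, for a random sample size. The comparison uses the add-$\alpha$ form of the forecasts. The extension to context-tree mixtures proposed in \cite{Schuermann2026} would require a corresponding comparison for those predictors, which we have not addressed.

\section*{Statements and Declarations}
\noindent\textbf{Data availability.}
No data were used.

\smallskip
\noindent\textbf{Use of generative artificial intelligence.}
The proofs and the text were produced by an AI system.

\end{document}
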